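# The cost of restarting on the duality gap: tight bounds for NESTA-LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm NESTA-LASSO of Gu, Lim, and Wu solves the LASSO problem by restarting Nesterov's method whenever the duality gap has dropped by a fixed factor. Their analysis concerns restarts at a fixed period, which locally need $O(\sqrt\kappa\log(1/\varepsilon))$ iterations for a restricted condition number $\kappa$. We determine the complexity of the gap rule itself as $\varepsilon\to0$, assuming the restricted isometry property (RIP) and a sparse non-degenerate solution. Let $D$ bound the ratio of the solution's 1-norm to its smallest nonzero magnitude. For large $\kappa$ and $D$, the worst-case number of iterations per unit of $\log(1/\varepsilon)$ is of order
$$\frac{\kappa\log(1+D^{2/3}/\sqrt\kappa)}{\log D}.$$
In particular, acceleration is lost entirely when $D\ge\kappa^{7/8}$. The lower bound holds on open sets of problems, and both bounds also hold for FISTA with the same rule.

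We then show that NESTA-LASSO also slows down on Gaussian matrices, whose RIP constants tend to zero. Take a 3-sparse solution with one suitably small entry, and a nearby random starting point on the optimal face. For most large aspect ratios and all large dimensions, the cost is at least $\kappa^{2/3}/\log^5\kappa$ with probability at least $1/9$.

## 1 Introduction

We are interested in the number of iterations needed to solve the LASSO problem
$$\mathrm{LS}(\tau)\qquad \min\ \|Ax-b\|_2\quad\text{s.t.}\quad\|x\|_1\le\tau,$$
where $A$ is an $m$-by-$n$ matrix. The Pareto root-finding method [4] reduces basis pursuit denoising to a sequence of such problems. The solver PARNES of Gu, Lim, and Wu [7] treats each of them with NESTA-LASSO, a restarted form of Nesterov's method [12].

Two restart rules appear in [7]. The first restarts every $K$ steps. Let $L=\|A\|_2^2$, let $\delta_{2s}<1$ be the RIP constant of order $2s$, and put $\kappa=L/(1-\delta_{2s})$. If the solution is $s$-sparse and non-degenerate, Theorem 3 of [7] gives local convergence in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations for a period $K$ of order $\sqrt\kappa$. Non-degeneracy is shown there to hold for almost all such problems.

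The second rule does not require $\kappa$. It restarts when the duality gap has fallen by the factor $e^{-2}$. This is the rule that PARNES uses, and it is presented in [7] as the optimal update, but the theorem does not cover it. It is natural to hope that the same bound holds for it, at least almost always.

We show that it does not, and we find the correct bound. Let
$$\Phi(\kappa,D)=\frac{\kappa\log(1+D^{2/3}/\sqrt\kappa)}{\log D},$$
where $D$ bounds the ratio of $\|x^*\|_1$ to the smallest nonzero $|x^*_i|$. Theorem 1 shows that the gap rule needs $O(\Phi\log(1/\varepsilon))$ iterations as $\varepsilon\to0$, from every feasible starting point. For large $\kappa$ and $D$, Theorem 2 gives a matching lower bound on an open set of problems. The function $\Phi$ is of order $\sqrt\kappa\,D^{2/3}/\log D$ for $D\le\kappa^{3/4}$. For $D\ge\kappa^{7/8}$ it is of order $\kappa$, as for the projected gradient method. No other choice of the factor $e^{-2}$ helps, and neither does replacing Nesterov's method by FISTA.

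The reason is that the gap is unusually small along certain rays through the solution. A prox-center near such a ray sets a target that takes a long time to reach. This alone would cause only one delay. The main work is to show that the restarts steer the iterates back to the ray forever, in a way that survives perturbation.

The RIP constant in Theorem 2 is bounded away from 1, but it is not small. Theorem 3 gives a weaker lower bound, still polynomially larger than $\sqrt\kappa$, for Gaussian matrices with RIP constants tending to zero.

All results concern exact arithmetic and the step size $1/L$. They do not cover the hand-tuned step or the unspecified safeguard used in the experiments of [7].

### 1.1 Notation and terminology

We write $\|\cdot\|$ for the 2-norm, $\mathbf 1_S$ for the indicator vector of a set $S$, $r(x)=b-Ax$, and $f=\frac12\|r\|^2$. The constant $\delta_{2s}$ is the least number such that $|\|Ax\|^2-\|x\|^2|\le\delta_{2s}\|x\|^2$ for all $x$ with at most $2s$ nonzero entries.

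A problem is *regular* if it has a solution $x^*$ with support $I$ of size $s\ge2$, if $\delta_{2s}<1$, and if $x^*$ is *non-degenerate*. The last condition means that, for some $\gamma>0$,
$$A_I^\top r(x^*)=\gamma\operatorname{sgn}(x_I^*),\qquad\|A_{I^c}^\top r(x^*)\|_\infty<\gamma.$$
Then $r(x^*)\neq0$ and $\|x^*\|_1=\tau$. The solution is unique, since all solutions are supported in $I$ and $A_I$ is injective. Changing signs of columns, we assume $x^*_I>0$. The *optimal face* is the face of the 1-norm ball that has $x^*$ in its relative interior.

Let $\mathcal P(\kappa,D)$ be the class of regular problems with
$$L/(1-\delta_{2s})\le\kappa,\qquad \tau/\min_{i\in I}x_i^*\le D.$$
For a given run, let $N(\varepsilon)$ be the number of iterations before the first prox-center within distance $\varepsilon$ of $x^*$. The *upper cost* $\overline{\mathcal C}$ and *lower cost* $\underline{\mathcal C}$ are the upper and lower limits of $N(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$.

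The restart factor $\theta\in(0,1)$ is fixed, and $\theta'=(1+\theta)/2$. The letters $c,C$ denote positive constants that depend at most on $\theta$. The symbol $\asymp$ denotes equality up to such constants. Finally,
$$X(t)=2J_1(t)/t,\qquad E(t)=(1+t)^{-3/2},$$
where $J_1$ is the Bessel function.

### 1.2 Organization of the paper

Section 2 describes the algorithm and its behavior near the solution. Section 3 proves the worst-case bounds, and Section 4 treats Gaussian matrices. Section 5 compares the results with work on other restart rules.

## 2 NESTA-LASSO near the solution

### 2.1 The algorithm

Let $\operatorname{proj}$ be the projection onto the feasible set, and let $\mathcal T(x)=\operatorname{proj}(x-\nabla f(x)/L)$. The duality gap used in [4, 7] is
$$\eta(x)=\frac{\tau\|A^\top r(x)\|_\infty-x^\top A^\top r(x)}{\|r(x)\|}.$$
An *epoch* of NESTA-LASSO [7, Algorithm 3] starts from a prox-center $x_0$ and computes
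$$y_k=\mathcal T(x_k),\quad z_k=\operatorname{proj}\Big(x_0-\frac1L\sum_{i=0}^k\frac{i+1}2\nabla f(x_i)\Big),\quad x_{k+1}=\frac{2z_k+(k+1)y_k}{k+3}.$$
It ends at the first $K\ge1$ with $\eta(x_K)\le\theta\,\eta(x_0)$. The next prox-center is $x_0^+=\mathcal T(y_{K-1})$.

By *FISTA* we mean the iteration of [3] with the common coefficients
$$x_{k+1}=\mathcal T\big(x_k+\mu_k(x_k-x_{k-1})\big),\qquad \mu_0=0,\quad\mu_k=\frac{k-1}{k+2}\ \ (k\ge1).$$
It uses the same test, and $x_0^+=x_K$. Sections 2 and 3 apply to both methods.

### 2.2 Residual polynomials

Apply either method, with $L=1$ and $x_0=1$, to the unconstrained function $\lambda x^2/2$, where $0\le\lambda\le1$. Then $x_k=p_k(\lambda)$ for a polynomial $p_k$ of degree at most $k$. With $\Delta p_k=p_k-p_{k-1}$ and $\Delta p_0=0$, we have
$$\Delta p_{k+1}=(1-\lambda)\mu_k\Delta p_k-\lambda(1-\nu_k)p_k.\tag{1}$$
For FISTA, $\nu_k=0$. For NESTA-LASSO, eliminating $z_k$ gives $\mu_k=k/(k+3)$ and $\nu_k=1/(k+3)$.

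The prox-center after $K$ steps is $q_K(\lambda)$, where $q_K=p_K$ for FISTA and $q_K=(1-\lambda)^2p_{K-1}$ for NESTA-LASSO. In both cases,
$$|q_k-p_k|\le|\Delta p_k|+2\lambda|p_{k-1}|.\tag{2}$$

A dot denotes differentiation in $\lambda$. The Bessel limit below is due to Su, Boyd, and Candès [17] on bounded time intervals. We need it uniformly over much longer ones.

**Lemma 1.** *The following hold for $k\ge1$ and $0<\lambda\le1$, with absolute constants.*

*(i) $|p_k|\le1-\lambda/3$, $\ |1-p_k|\le2k^2\lambda$, and $|\Delta p_k|\le k\lambda$. If $k^2\lambda\le1/64$, then $-\dot p_k\ge k^2/16$.*

*(ii) $|p_k|+|q_k|+\lambda^{-1/2}|\Delta p_k|\le CE(k\sqrt\lambda)e^{-k\lambda/4}$.*

*(iii) Let $\lambda=\sin^2\phi$ and $t=k\phi$. As $\phi\to0$, uniformly for $k\le\phi^{-3}$,*
$$p_k=\cos^k\!\phi\,[X(t)+o(E(t))],\qquad\Delta p_k=\phi\cos^k\!\phi\,[X'(t)+o(E(t))].$$

*(iv) $|q_k|\le1-c\min\{1,k^2\lambda\}$.*

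*Proof.* By continuity we may take $\lambda=\sin^2\phi$ with $0<\phi<\pi/2$. Put $Z_k=p_k-i\cot\phi\,\Delta p_k$. Then (1) becomes
$$Z_{k+1}=e^{i\phi}\cos\phi\,\big[(1-i\nu_k\tan\phi)\operatorname{Re}Z_k+i\mu_k\operatorname{Im}Z_k\big].\tag{3}$$

(i) For FISTA, (3) gives $|p_k|\le\cos^k\phi\le1-\lambda/2$. For NESTA-LASSO, put $a_k=(k+1)/2$, $\bar a_k=a_0+\dots+a_k$, $\bar a_{-1}=0$ and $z_{-1}=1$. Then
$$z_k=z_{k-1}-a_k\lambda p_k,\qquad \bar a_kp_k=a_kz_{k-1}+\bar a_{k-1}y_{k-1}.$$
Using $a_k^2\le\bar a_k$ and $2p_ky_{k-1}\le p_k^2+y_{k-1}^2$, we get
$$z_k^2\le z_{k-1}^2+\lambda\bar a_{k-1}y_{k-1}^2-\lambda(1-\lambda)\bar a_kp_k^2.$$
So $z_k^2+\lambda\bar a_ky_k^2$ is nonincreasing, and $|z_k|\le1$. The formula for $x_{k+1}$ now gives $|p_{k+1}|\le1-\lambda/3$ by induction.

The bound on $\Delta p_k$ follows from (1). Markov's inequality on $[0,1]$ gives $|\dot p_k|\le2k^2$ and $|\ddot p_k|\le4k^4$. Differentiating (1) at $0$ gives $-\Delta\dot p_k(0)\ge k/4$ by induction, so $-\dot p_k(0)\ge k^2/8$. The remaining claims follow.

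(ii) By (2), it suffices to bound $p_k$ and $\Delta p_k$. If $\phi\ge\pi/4$, then (3) gives $|Z_k|\le Ck^22^{-k/2}$, which is enough.

For $\phi\le\pi/4$ we use a standard averaging argument. Set $W_k=k^{3/2}(e^{i\phi}\cos\phi)^{-k}Z_k$. Since $\mu_k=1-3/k+O(k^{-2})$, for $k\ge2/\phi$ we have
$$W_{k+1}=W_k+\frac3{2k}e^{-2ik\phi}\overline W_k+O(\phi/k)|W_k|.$$
Define
$$U_k=W_k+\frac3{2k}\,\frac{e^{-2ik\phi}}{1-e^{-2i\phi}}\,\overline W_k.$$
Then $|U_k-W_k|\le|W_k|/(k\phi)$. The oscillating terms cancel in $U_{k+1}-U_k$, leaving $O(k^{-2}\phi^{-1}+\phi/k)|W_k|$. Hence, for $k\ge k_0\ge2/\phi$,
$$|W_k-W_{k_0}|\le\Big(\exp\Big[\frac C{k_0\phi}+C\phi\log\frac k{k_0}\Big]-1\Big)|W_{k_0}|.\tag{4}$$
Take $k_0=\lceil2/\phi\rceil$. By (i), $|Z_k|\le C$ for $k\le k_0$. For larger $k$, (4) gives $|Z_k|\le C(k\phi)^{-3/2+C\phi}e^{-k\lambda/2}$. Since $(k\phi)^{C\phi}\le C'e^{k\lambda/4}$, this proves (ii).

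(iii) Unrolling (1) gives
$$\Delta p_{k+1}=-\lambda\sum_{j\le k}(1-\nu_j)(1-\lambda)^{k-j}\mu_{j+1}\cdots\mu_k\,p_j.$$
The product of the $\mu$'s lies in $[0,1]$ and equals $(j/k)^3(1+O(1/j))$ for $j\ge1$. By (i), the interpolants of $k\phi\mapsto p_k$ are uniformly Lipschitz on bounded intervals. Every limit $Y$ therefore satisfies
$$Y'(t)=-\int_0^t(y/t)^3Y(y)\,dy,\qquad Y(0)=1.$$
The unique solution is $X$, and the same sum shows that $\Delta p_k/\phi\to X'$. Thus $Z_k\to X-iX'$ uniformly for bounded $t$.

The function $t^{3/2}e^{-it}(X-iX')$ has a limit as $t\to\infty$. Apply (4) with $k_0=\lceil t_0/\phi\rceil$, let $\phi\to0$, and then let $t_0\to\infty$. This gives (iii).

(iv) First consider $p_k$. The bound follows from (i) if $k^2\lambda$ is small, and from (ii) if it is large. In between, it follows from (iii) and $|X(t)|<1$ if $\lambda$ is small, and from $|p_k|\le1-\lambda/3$ otherwise. The bound for $q_k$ follows from its definition. ∎

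### 2.3 The duality gap on the optimal face

Let $T$ be the space of vectors supported on $I$ whose entries sum to zero, and let $\Pi$ be the orthogonal projector onto $T$. Put $H=\Pi A^\top A\Pi/L$, acting on $T$. For a problem in $\mathcal P(\kappa,D)$, its spectrum lies in $[1/\kappa,1]$. Define
$$G(u)=\sum_{i\in I}\frac{x_i^*}\tau\Big(\max_{j\in I}u_j-u_i\Big).$$
This function is sublinear and is unchanged by adding a multiple of $\mathbf 1_I$. For $u\in T$,
$$\|u\|/D\le G(u)\le\sqrt2\,\|u\|.\tag{5}$$
The lower bound holds because $\|y\mathbf 1_I-u\|_1\ge\|y\mathbf 1_I-u\|\ge\|u\|$ for every scalar $y$.

Parts (i) and (ii) of the next lemma follow the identification arguments of [7, 8, 18].

**Lemma 2.** *Consider a regular problem.*

*(i) From any feasible start, either some prox-center equals $x^*$, or all epochs are finite and the prox-centers converge to $x^*$ and eventually lie in $x^*+T$.*

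*(ii) If $x_0=x^*+e$ with $e\in T$ small enough, then $x_k=x^*+p_k(H)e$ for all $k$, and $x_0^+=x^*+q_K(H)e$.*

*(iii) In that case, with $u=-He$ and uniformly in $k$,*
$$\eta(x_k)=(1+O(\|e\|))\,\frac{L\tau}{\|r(x^*)\|}\,G(p_k(H)u).$$

*The neighborhood and the error term are uniform under small perturbations of $(A,b,\tau)$.*

*Proof.* (ii) Let $g\ne0$ be a nonnegative combination of gradients at points near $x^*$. By non-degeneracy, $\Pi g-g$ equals a positive constant on $I$ and has smaller magnitude elsewhere. It is thus normal to the feasible set along the optimal face. So $\operatorname{proj}(x-g)=x-\Pi g$ whenever $x\in x^*+T$ and $x-\Pi g$ is positive on $I$.

The proof of Lemma 1(i) shows that all points of the resulting linear iteration stay within $3\|e\|$ of $x^*$. Induction gives (ii).

(iii) On $I$, the vector $A^\top r(x_k)$ equals $Lp_k(H)u$ plus a constant close to $\gamma$. Its largest magnitude is attained on $I$. Hence the numerator of $\eta(x_k)$ is $L\tau G(p_k(H)u)$ with the weights $x_i^*$ replaced by $(x_k)_i$. All terms of $G$ are nonnegative, so (iii) follows. Uniformity holds because the optimality conditions consist of a nonsingular linear system and strict inequalities.

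(i) For NESTA-LASSO, Theorem 2 of [12] gives, for every feasible $v$,
$$f(y_k)\le f(v)+\frac{2L\|v-x_0\|^2}{(k+1)(k+2)}.$$
We also use Lemma 2.3 of [3]:
$$f(\mathcal Tx)+\tfrac L2\|\mathcal Tx-v\|^2\le f(v)+\tfrac L2\|x-v\|^2.$$
For FISTA, taking $v=x_k$ and using $\mu_1=0$ and $\mu_k\le1$ shows that $f(x_k)\le f(x_1)$ for $k\ge1$. Thus
$$f(x)\le f(v)+L\|v-x_0\|^2\tag{6}$$
for $x=x_0^+$, for every $y_k$ of NESTA-LASSO, and for every $x_k$ of FISTA with $k\ge1$.

Without restarts, both methods converge in value. Then $x_k\to x^*$ and $\eta(x_k)\to0$, so every epoch ends.

Taking $v=(1-y)x_0+yx^*$ in (6) gives, for all $y\in[0,1]$,
$$f(x_0^+)-f(x^*)\le(1-y)(f(x_0)-f(x^*))+4L\tau^2y^2.$$
So the prox-centers converge to $x^*$. By (6), each is the image under $\mathcal T$ of a point that also tends to $x^*$. By non-degeneracy, such images eventually lie on the optimal face. ∎

We will use one explicit form of $G$. Let $\emptyset\ne S\subset I$, let $1,2\in I\setminus S$, and suppose $x_1^*=x_2^*$. Put
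$$\omega=\sum_{i\in S}\frac{x_i^*}\tau,\qquad\ell=\|\Pi\mathbf 1_S\|,\qquad\mathbf a=-\frac{\Pi\mathbf 1_S}\ell,\qquad\mathbf d=\frac{\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}}{\sqrt2}.$$
The vectors $\mathbf a,\mathbf d$ are orthonormal, and
$$G(y\mathbf a+y'\mathbf d)=\max\{|y'|/\sqrt2,\,-y/\ell\}+\omega y/\ell.\tag{7}$$
When $\omega$ is small, the gap nearly vanishes along the ray spanned by $\mathbf a$.

## 3 Worst-case complexity of the gap rule

For fixed $a>0$, let $\Psi_a(k)=\frac32\log(1+k/\sqrt\kappa)+ak/\kappa$. Then
$$\begin{aligned}\Psi_a(k)\le\log D+C&\ \Longrightarrow\ k\le C'\Phi\log D,\\ \Psi_a(k)\ge\log D-C\ \text{ and }\ k\ge\sqrt\kappa&\ \Longrightarrow\ k\ge c'\Phi\log D.\end{aligned}\tag{8}$$
To see this, put $y=k/\kappa$, $Y=D^{2/3}/\sqrt\kappa$ and $a'=2a/3$. The two hypotheses give $ye^{a'y}\le CY$ and $ye^{a'y}\ge cY$, respectively. Now use $(e^{a'y}-1)/a'\le ye^{a'y}\le e^{(a'+1)y}-1$.

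If $D\ge\kappa^{7/8}$, then $D^{2/21}\le Y\le D^{2/3}$, so $\Phi\asymp\kappa$. Otherwise $Y\le D^{2/21}$, and $\log(1+Y)\ge Y/(1+Y)$ gives $\Phi\ge\sqrt\kappa D^{4/7}/(2\log D)$. In all cases,
$$\min\{\sqrt{\kappa D},\kappa\}\le C\Phi.\tag{9}$$

### 3.1 The upper bound

**Theorem 1.** *For every problem in $\mathcal P(\kappa,D)$ and every feasible starting point, both methods satisfy $\overline{\mathcal C}\le C\,\Phi(\kappa,D)$.*

*Proof.* Assume that no prox-center equals $x^*$. By Lemma 2, every sufficiently late epoch maps $u=-H(x_0-x^*)$ to $u^+=q_K(H)u$, with
$$G(p_{K-1}(H)u)\ge\tfrac\theta2G(u),\qquad G(p_K(H)u)\le\theta'G(u).\tag{10}$$
Write $\Psi=\Psi_{1/4}$. The first inequality, (5), and Lemma 1(ii) give $\Psi(K)\le\log D+C$.

The gap at the new prox-center need not be smaller than at the old one. We therefore measure progress by $\varrho=\log(\|Hu\|/\|Hu^+\|)$, and we claim that $K\le C\Phi\varrho$.

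Suppose $K\ge\sqrt\kappa$. Lemma 1(ii) and (iv) give $\varrho\ge\max\{c,\Psi(K)-C\}\ge c'\Psi(K)$. Since $\Psi$ is concave and vanishes at $0$, the ratio $K/\Psi(K)$ is increasing. Evaluating it where $\Psi=\log D+C$ and using (8) proves the claim.

Suppose $K\le\sqrt\kappa$. Then $\varrho\ge cK^2/\kappa$ by Lemma 1(iv). By sublinearity, (5), (10), and Lemma 1(i),
$$(1-\theta')\|u\|/D\le G(u-p_K(H)u)\le2\sqrt2K^2\|Hu\|.$$
Eigenvalues below $\|Hu\|/(2\|u\|)$ carry at most a quarter of $\|Hu\|^2$. All other eigenvalues have $K^2\lambda\ge c/D$, so Lemma 1(iv) also gives $\varrho\ge c/D$. The two bounds on $\varrho$ imply $K\le C\varrho\min\{\sqrt{\kappa D},\kappa\}$, and (9) proves the claim.

Now sum over the epochs. Their lengths are bounded, and $\|Hu\|$ is equivalent to $\|x_0-x^*\|$. ∎

### 3.2 A stable cycle of epochs

The lower bound uses two modes whose frequencies have ratio 8. The next lemma says that, after the start, their residuals can agree only when both are negative.

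**Lemma 3.** *There is an absolute $c>0$ with the following property. For each $t_1>0$ there is a $c'(t_1)>0$ such that every $t\ge t_1$ satisfies*
$$|X(t)|-|X(8t)|\ge c'(t_1)E(t),\qquad\text{or}\qquad t\ge3\ \text{ and }\ X(8t)\le-cE(t).$$

*Proof.* Hankel's expansion with its remainder bounds [14, §10.17(iii)] gives, for $t\ge3$,
$$J_1(t)=\sqrt{2/(\pi t)}\,\big[P\cos(t-\tfrac{3\pi}4)-Q\sin(t-\tfrac{3\pi}4)\big],\qquad1\le P\le1+\tfrac{15}{128t^2},\quad0\le Q\le\tfrac3{8t}.$$
Equivalently,
$$X(t)=\sqrt{8/\pi}\;t^{-3/2}\mathcal M(t)\cos\big(t-\tfrac{3\pi}4+\vartheta(t)\big),\qquad1\le\mathcal M\le1.03,\quad0\le\vartheta(t)\le\tfrac3{8t}.\tag{11}$$
Since $1.03\cdot8^{-3/2}<0.046$, the first alternative holds if the cosine has magnitude at least $0.05$.

Otherwise $t+\vartheta(t)=(j+\frac14)\pi+y$ for an integer $j$ and some $|y|\le0.051$. Modulo $2\pi$, the phase at $8t$ is then
$$-\tfrac{3\pi}4+8y-8\vartheta(t)+\vartheta(8t)\in[-3.77,-1.93].$$
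Its cosine is below $-1/3$, so the second alternative holds.

Finally, $X$ decreases from $1$ to its first zero $3.83\ldots$, and $X(3)=0.226\ldots$. Beyond that zero, (11) gives $|X|<0.22$. Hence $X(t)>|X(8t)|$ on $(0,3]$, and compactness handles $[t_1,3]$. ∎

Let $\lambda_1=\sin^2\phi$, $\lambda_2=\sin^28\phi$ and $\lambda_3=\sin^2R\phi$, where $R>8$ will be an absolute constant. Let $P_k$ and $Q_k$ be the diagonal $2\times2$ matrices with entries $p_k(\lambda_i)$ and $q_k(\lambda_i)$, $i=1,2$. For $\alpha=(\alpha_1,\alpha_2)$ and small $\beta,\omega>0$, define
$$\mathcal G(\alpha)=\max\{|\alpha_1-\alpha_2|,\,-\beta(\alpha_1+\alpha_2)\}+\omega\beta(\alpha_1+\alpha_2).$$
Put $\xi=\alpha_1/\alpha_2-1$ and $g(\alpha)=\mathcal G(\alpha)/|\alpha_2|$. We have
$$\tfrac12|\alpha_1-\alpha_2|\le\mathcal G(\alpha)\le|\alpha_1-\alpha_2|+\beta|\alpha_1+\alpha_2|.$$
When $|\xi|\le1/2$, we also have $g=|\xi|+\omega\beta(2+\xi)$ if $\alpha_2>0$, and $g\ge\beta/4$ if $\alpha_2<0$.

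To allow for perturbations, call $(\alpha,K,\alpha^+)$ a *step* if
$$\mathcal G(P_k\alpha)\ge\tfrac\theta2\mathcal G(\alpha)\ \ (k<K),\qquad\mathcal G(P_K\alpha)\le\theta'\mathcal G(\alpha),\qquad\|\alpha^+-Q_K\alpha\|\le\phi^3|\alpha_2|.$$
Call an index $k$ *forcing* if $\mathcal G(P_k\alpha)<\frac\theta2\mathcal G(\alpha)$. A step cannot continue past a forcing index. With $C_0=12/\theta$, define
$$\mathcal R_-=\{\alpha_2<0,\ g\le C_1\beta\},\qquad\mathcal R_+=\{\alpha_2>0,\ g\le C_2\beta,\ \text{and }(\xi\le0\text{ or }g\le C_0\omega\beta)\}.$$
Finally, put $E_k=\cos^k(8\phi)E(k\phi)$ and $k_{\max}=\lfloor\phi^{-2}\log(1/\phi)/64\rfloor$.

**Proposition 1.** *There are an absolute constant $R$ and constants $C_1,C_2,\beta_0,\omega_0$ and $\theta''<1$, depending only on $\theta$, for which the following holds. Let $\beta_0/2\le\beta\le\beta_0$, let $\phi$ be small enough, and let $\phi^{7/4}\le\omega\le\omega_0$.*

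*Then every $\alpha\in\mathcal R_+\cup\mathcal R_-$ has a forcing index $k\le k_{\max}$. Every step from $\alpha$ satisfies $|q_K(\lambda_3)|<|q_K(\lambda_2)|$ and is of one of three kinds.*

- *Short: $\alpha^+$ lies in the same region, $g(\alpha^+)\le\theta''g(\alpha)$, and $|\alpha_2^+|\ge|\alpha_2|/2$.*
- *Long: it leads from $\mathcal R_+$ to $\mathcal R_-$, with $K\phi\ge3$, $E_K\le C\omega$, and $|\alpha_2^+|\ge c\omega|\alpha_2|$.*
- *Return: it leads from $\mathcal R_-$ to $\mathcal R_+$, with $|\alpha_2^+|\ge c|\alpha_2|$.*

*Proof.* We choose $R$ first, then a small $t_1\le1/R$, then $C_1$ and $C_2$, and then $\beta_0$ and $\omega_0$. In this proof $c$ and $C$ do not depend on $\beta_0$, and $o(\cdot)$ refers to $\phi\to0$. Normalize $|\alpha_2|=1$, write $g=g(\alpha)$, and put
$$d_k=(1+\xi)p_k(\lambda_1)-p_k(\lambda_2).$$
Note that $|\xi|\le2g$ and $g\ge\omega\beta/4\gg\phi^2$.

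*Preliminary estimates.* For $k\le k_{\max}$ we have $\cos^k\phi\le\phi^{-1/2}\cos^k8\phi$. Also $E_{k_{\max}}=O(\phi^2)=o(\omega)$. The following facts hold in this range.

(a) By Lemma 1(iii) and (2), $|p_k(\lambda_2)|\le CE_k$. Moreover, $\Delta p_k$ and $q_k-p_k$ are $O(\phi^{1/2}E_k)$ at both $\lambda_1$ and $\lambda_2$.

(b) There are an absolute $c_1>0$ and a $c_2(t_1)\in(0,c_1]$ such that, for $k\phi\ge t_1$,
$$|d_k|\le c_2E_k\quad\Longrightarrow\quad k\phi\ge3\ \text{ and }\ p_k(\lambda_2)\le-c_1E_k.$$
Indeed, with $t=k\phi$,
$$|d_k|\ge\cos^k\!\phi\,\big[|X(t)|-|X(8t)|-(C|\xi|+o(1))E(t)\big].$$
So Lemma 3 applies once $\beta_0$ is small.

(c) Every window $k\phi\in[t,t+8]$ with $t\ge3$ contains an index with $d_k=o(E_k)$. Indeed, the cosine in (11) takes both values $\pm1$ in the window. Near those points $d_k$ has the sign of the cosine. So $d_k$ changes sign, and (a) bounds its increments.

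(d) Let $k\phi\le2t_1$. By Lemma 1(i), $p_k(\lambda_2)\ge1-Ct_1^2$, and $\xi_k=d_k/p_k(\lambda_2)$ satisfies
$$\xi_k-\xi\ge ck^2\phi^2,\qquad|\xi_k-\xi_{k-1}|\le Ck\phi^2.$$
A step of length $K\le2t_1/\phi$ has $|\xi^+-\xi_K|\le CK\phi^2$, by (2). If $\xi_k$ or $\xi_{k-1}$ is at most $2g$, then $k\phi^2\le C\phi\sqrt g+\phi^2=o(g)$.

*Approaching the ray.* Let $\alpha\in\mathcal R_+$ with $g>C_0\omega\beta$. Then $\xi<-\theta g/8$. Let $k^*$ be the first index with $\xi_k\ge-\theta g/8$. By (d), $k^*\phi\le t_1$ when $\beta_0$ is small, and $\xi_{k^*}=-\theta g/8+o(g)$. Hence
$$\mathcal G(P_{k^*}\alpha)\le\theta g/8+2\omega\beta<\theta g/2,$$
so $k^*$ is forcing. Every step from $\alpha$ therefore has $K\phi\le t_1$ and $\xi^+<0$.

*Short steps.* Suppose $K\phi\le t_1$, in either region. Then $g(P_K\alpha)\le\theta'g/(1-Ct_1^2)$. For small $t_1$ this gives $|\xi_K|\le2g$, and (d) gives $g(\alpha^+)\le\theta''g$ for some $\theta''<1$. Together with the previous paragraph, this shows that the step is short.

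*Long steps.* Let $\alpha\in\mathcal R_+$ with $g\le C_0\omega\beta$. At the indices in (c) we have $\mathcal G(P_k\alpha)\le C\beta E_k$. They are forcing once $E_k\le c\omega$, which happens before $k_{\max}$. Since $E_k$ varies by a bounded factor over a window, every step has $E_K\ge c\omega$.

Suppose $K\phi>t_1$. Then $|d_K|\le2g\le C\beta E_K$, so (b) gives $K\phi\ge3$ and $p_K(\lambda_2)\le-c_1E_K$. It follows that
$$\frac\beta4\le g(P_K\alpha)\le\frac{C_0\omega\beta}{c_1E_K}\le C\beta.$$
In particular, $E_K\le C\omega$. By (a), $\alpha^+=P_K\alpha+o(E_K)$. So the step is long, for a suitable $C_1$.

*Return steps.* Let $\alpha=-(1+\xi,1)\in\mathcal R_-$, and put $k_1=\lceil t_1/\phi\rceil$. By (d), $d_{k_1}>\beta$ when $\beta_0$ is small. Let $k^*$ be the first later index with $d_k\le\theta\beta/16$. By (c), $k^*\phi\le11$, and by (a), $d_{k^*}\ge\theta\beta/17$.

By (b), the entries of $P_{k^*}\alpha$ have positive sum. Thus, for $\omega_0<\theta/48$,
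$$\mathcal G(P_{k^*}\alpha)\le\theta\beta/16+3\omega\beta<\theta\beta/8\le\theta g/2,$$
and $k^*$ is forcing.

If $K\phi>t_1$, then $\theta\beta/17\le d_K\le2C_1\beta$, and (b) gives $p_K(\lambda_2)\le-c$. Therefore
$$\alpha_2^+\ge c,\qquad \xi^+=d_K/p_K(\lambda_2)+o(1)<0,\qquad g(\alpha^+)\le C_2\beta$$
for a suitable $C_2$. This is a return step.

*The third eigenvalue.* For a short step, Lemma 1 gives $|q_K(\lambda_3)|\le1-cR^2K^2\phi^2$ and $q_K(\lambda_2)\ge1-CK^2\phi^2$. The other steps have $K\phi\ge3$, so
$$|q_K(\lambda_3)|\le CR^{-3/2}E_K,\qquad |q_K(\lambda_2)|\ge c_1E_K/2.$$
These constants are absolute, so a large absolute $R$ suffices. ∎

### 3.3 The lower bound on open sets

**Theorem 2.** *There is an absolute $\delta_0>0$, and there are $c,\kappa_0,D_0,s_0$ depending only on $\theta$, such that the following holds for either method. For all $\kappa\ge\kappa_0$ and $D\ge D_0$, there are dimensions $m<n$ and a nonempty open set of data $(A,b,\tau)$ in $\mathcal P(\kappa,D)$, with $\delta_{2s}\le1-\delta_0$, on which*
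$$\underline{\mathcal C}\ge c\,\Phi(\kappa,D).$$
*The set can be chosen in either of two ways.*

*(i) The bound holds from the starting point $0$.*

*(ii) The sparsity is $s_0$, and the bound holds from a nonempty relatively open set of starting points on the optimal face.*

*Proof.* Since $\Phi\asymp\kappa$ for $D\ge\kappa^{7/8}$, we may assume $D\le\kappa^{7/8}$. Choose $\phi$ with $\lambda_1=2/\kappa$, and put $h=\lceil4/\beta_0^2\rceil$ and $\tau=1$.

*The base problem.* Let $I=\{1,\dots,s\}$, and let $S$ consist of its last $h$ indices. For (i), take $s=\lfloor D/2\rfloor$ and $x^*=\mathbf 1_I/s$. For (ii), take $s=s_0=2h$, with $x_i^*=2/D$ on $S$ and equal entries on $I\setminus S$. In both cases $\omega\asymp1/D$. The numbers $\omega$ and $\beta=\sqrt2/\ell$ satisfy the hypotheses of Proposition 1.

Put $v_1=(\mathbf a+\mathbf d)/\sqrt2$ and $v_2=(\mathbf a-\mathbf d)/\sqrt2$. By (7),
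$$G(\alpha_1v_1+\alpha_2v_2)=\tfrac12\mathcal G(\alpha).$$
Let $M$ be the symmetric $s\times s$ matrix with eigenvalue $\lambda_i/\lambda_3$ on $v_i$, $i=1,2$, and eigenvalue $1$ on their orthogonal complement.

Set $L=1/\lambda_3$. Take an even $n'\ge4sL$, and let $\chi\in\mathbb R^{n'}$ have alternating entries $\pm1$. Choose an $(n'-1)\times n'$ matrix $B$ with
$$B^\top B=\mathrm{Id}-\frac{\chi\chi^\top}{n'}+(L-1)\frac{\mathbf 1\mathbf 1^\top}{n'}.$$
Then $\|B\|^2=L$, and the RIP constant of $B$ of order $2s$ is at most $1/2$. Define
$$A=\operatorname{diag}(M^{1/2},B),\qquad b=(M^{1/2}x_I^*+2L\mathbf 1,\ 0).$$
We have $A^\top r(x^*)=2L\mathbf 1_I$, so $x^*$ is a non-degenerate solution. Also
$$\|A\|^2=L,\qquad 1-\delta_{2s}=\lambda_1/\lambda_3\ge R^{-2},\qquad L/(1-\delta_{2s})=\kappa/2.$$
All nearby problems therefore lie in $\mathcal P(\kappa,D)$ and satisfy the RIP bound with $\delta_0=R^{-2}/2$. The operator $H$ has eigenvalue $\lambda_i$ on $v_i$ and $\lambda_3$ on the rest of $T$.

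*Perturbation.* Write $u=\alpha_1v_1+\alpha_2v_2+u^\perp$, and consider the cone
$$\mathcal U=\{u\in T:\ \alpha\in\mathcal R_+\cup\mathcal R_-,\ \|u^\perp\|\le\iota_1|\alpha_2|\}.$$
It has nonempty interior in $T$. Take a perturbed problem, with solution $\tilde x^*$ and operator $\tilde H$. Take a prox-center $\tilde x^*+e$ with $u=-\tilde He\in\mathcal U$.

Fix $\iota_2>0$. If the perturbation and $e$ are small enough, Lemma 2 gives, for $k\le k_{\max}$,
$$\frac{\eta(x_k)}{\eta(x_0)}=\frac{\mathcal G(P_k\alpha)}{\mathcal G(\alpha)}+O(\iota_1+\iota_2),\qquad\|q_k(\tilde H)u-q_k(H)u\|\le\iota_2|\alpha_2|.$$
The implied constant depends only on the base problem. For small $\iota_1$ and $\iota_2$, the epoch ends by $k_{\max}$ and is a step in the sense of Section 3.2.

Only finitely many $K$ occur, and each has $|q_K(\lambda_3)|<|q_K(\lambda_2)|$. So if $\iota_2$ is small relative to $\iota_1$,
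$$\|(u^+)^\perp\|\le\big(\iota_1|q_K(\lambda_3)|+\iota_2\big)|\alpha_2|\le\iota_1\big(|q_K(\lambda_2)|-\iota_2\big)|\alpha_2|\le\iota_1|\alpha_2^+|.$$
Thus $u^+\in\mathcal U$. Since $\|e\|$ does not increase, the argument repeats forever.

*Counting iterations.* In both regions $\omega\beta/4\le g\le C\beta$, so at most $C\log D$ short steps occur in a row. The other steps alternate between long steps and return steps. From one long step to the next, $|\alpha_2|$ therefore shrinks by a factor of at most $D^C$.

Each long step has $K\ge3/\phi\ge\sqrt\kappa$. The bound $E_K\le C\omega$ gives $\Psi_{70}(K)\ge\log D-C$, so $K\ge c\Phi\log D$ by (8). Since $\|e\|\ge|\alpha_2|$, we obtain $\underline{\mathcal C}\ge c\Phi$. This proves (ii).

*Starting from zero.* For (i), replace $x^*$ by $\tilde x^*=\mathbf 1_I/s-e$ in the formula for $b$, where $e\in T$ is small. From $x_0=0$, the first projections are
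$$\operatorname{proj}(A^\top b/L)=\tilde x^*+(\mathrm{Id}-H)e,\qquad\operatorname{proj}(A^\top b/(2L))=\tilde x^*+(\mathrm{Id}-H/2)e.$$
For small $e$ we thus have $\eta(x_1)<\theta\eta(0)$, and the next prox-center is $\tilde x^*+q_1(H)e$.

Since $Hq_1(H)$ is invertible, we can choose $e$ with $-Hq_1(H)e$ in the interior of $\mathcal U$. For all nearby data, the first epoch still has length one. The next prox-center still lies on the optimal face, and it depends continuously on the data. This proves (i). ∎

Nonempty open sets have positive measure, so the two theorems combine as follows.

**Corollary 1.** *For $\kappa\ge\kappa_0$ and $D\ge D_0$, the worst-case cost of either method on $\mathcal P(\kappa,D)$ is of order $\Phi(\kappa,D)$. This remains true if the method starts at $0$ and a null set of data is discarded in each dimension.*

The examples in Theorem 2(i) also arise in Pareto root finding. For noise level $\sigma$, the exact Newton step from $\tau=0$ is $\tau_1=(\|b\|-\sigma)\|b\|/\|A^\top b\|_\infty$. In our construction $\tau_1=1$ for some $\sigma\in(0,\|b\|)$. So the first subproblem is one of these examples for an open set of $(A,b,\sigma)$.

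## 4 Gaussian matrices

This section concerns NESTA-LASSO only. When the RIP constant is small, all frequencies on the optimal face nearly coincide, and Lemma 3 is of no use. A different effect takes over. Short epochs approach the ray slowly and come very close to it. A long epoch moves quickly and repeatedly steps over it.

Fix $\kappa>4$ and put $\Lambda=\log\kappa$. Let $A$ have independent $N(0,1/m)$ entries, with $n=\lfloor(\sqrt\kappa-1)^2m\rfloor$. As $m\to\infty$, we have $L\to\kappa$ in probability [6]. Also $\delta_6\to0$, since $A^\top A-\mathrm{Id}$ tends to zero in the entrywise maximum norm. Let $I=\{1,2,3\}$, $\tau=1$, and
$$\omega=\kappa^{-3/4}m^{-1/2}\Lambda^2,\qquad x_I^*=\Big(\frac{1-\omega}2,\frac{1-\omega}2,\omega\Big),\qquad b=A_I\big(x_I^*+(A_I^\top A_I)^{-1}\mathbf 1\big).\tag{12}$$
Then $A_I^\top r(x^*)=\mathbf 1$, and the other correlations are at most $\sqrt3\,\delta_6/(1-\delta_6)$. So the problem is regular with probability tending to one.

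Below, $\lambda=1/\kappa=\sin^2\phi$. Polynomials are evaluated at this $\lambda$ unless stated otherwise, and $o(\cdot)$ refers to $\kappa\to\infty$. A set $\mathcal K$ has *density one* if its relative measure in $[y,2y]$ tends to $1$ as $y\to\infty$.

**Lemma 4.** *(i) For large $\kappa$ and $1\le k\le5/\phi$, we have $-\dot p_k\ge ck^2$ and $|\Delta\dot p_k|\le Ck$.*

*(ii) Uniformly for $t=k\phi\ge1/8$ and $k\le\kappa/\Lambda$, with $X$ and $E$ evaluated at $t$,*
$$p_k=X+o(E),\qquad\dot p_k=\frac k{2\phi}[X'+o(E)],\qquad\Delta\dot p_k=-\frac k2\Big[X+\frac{2X'}t+o(E)\Big].$$

*(iii) For $\kappa$ in a set of density one, no $p_k$ vanishes, and*
$$|\dot p_k|\ge\kappa^{1/4}\Lambda^4\qquad\text{whenever}\quad5/\phi\le k\le\kappa^{2/3}/\Lambda^3.$$

*Proof.* The functions $F_k(t)=p_k(\sin^2(t/k))$ and $V_k(t)=k\Delta p_k(\sin^2(t/k))$ are even trigonometric polynomials with frequencies in $[-2,2]$. Each equals its convolution with a fixed Schwartz function whose Fourier transform is $1$ on that interval. Differentiating the convolution and using Lemma 1(ii) gives
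$$|F_k^{(j)}(t)|\le C_jE(t),\qquad|V_k^{(j)}(t)|\le C_j(1+t)E(t)\qquad(0\le t\le k).$$

In the range of (ii), Lemma 1(iii) gives $F_k-X=o(E)$ and $V_k-tX'=o(tE)$ on $[t,t+1]$. By interpolation against the bounded higher derivatives, these estimates also hold for each fixed derivative. Now (ii) follows from
$$\partial_\lambda=\frac k{\sin2\phi}\,\partial_t,\qquad X''+\frac3tX'+X=0.$$

The first bound in (i) follows from Lemma 1(i) for $t\le1/8$. For $1/8\le t\le5$ it follows from (ii), since $X'<0$ there. The second bound follows from $|V_k'(t)|\le Ct$.

For (iii), let $\kappa$ range over a dyadic interval and fix $k$. Then $t=k\phi$ ranges over an interval of length $\asymp t$, with bounded distortion. The differential equation and the Bessel asymptotics give, for $t\ge1$,
$$|X|+|X'|\asymp|X'|+|X''|\asymp E.\tag{13}$$
Thus $|F_k'|+|F_k''|\asymp E$, while $F_k'''=O(E)$. It follows that the set where $|F_k'|\le yE$ has relative measure $O(y)$.

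The inequality $|\dot p_k|<\kappa^{1/4}\Lambda^4$ corresponds to $y=O(\kappa^{1/4}\Lambda^4\phi^2t^{1/2})$. Summing over $k\le C\kappa^{2/3}/\Lambda^3$ gives total relative measure $O(\Lambda^{-1/2})$. The zeros of the $p_k$ exclude only countably many further values. ∎

**Theorem 3.** *There is a set $\mathcal K$ of density one such that the following holds for each $\kappa\in\mathcal K$ and all sufficiently large $m$. Let $e$ be a uniformly random unit vector in $T$, independent of $A$. With probability at least $1/9$, problem (12) is regular, and NESTA-LASSO started at $x^*+\rho e$ satisfies*
$$\underline{\mathcal C}\ge\frac{\kappa^{2/3}}{\log^5\kappa}$$
*for all sufficiently small $\rho>0$.*

*Proof.* Let $\mathcal K$ consist of the sufficiently large $\kappa$ that satisfy Lemma 4(iii).

*The random data.* On the plane $T$, the matrix $mLH$ has the standard Wishart distribution. Let $\lambda_1<\lambda_2$ now denote the eigenvalues of $H$. Both tend to $\lambda$ as $m\to\infty$. By the central limit theorem, $\sqrt mL(\lambda_2-\lambda_1)$ has a limit law on $(0,\infty)$ that does not depend on $\kappa$.

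Apply (7) with $S=\{3\}$, and split $\mathbf a=v_1+v_2$ into eigenvectors of $H$. By rotational invariance, the angle $\psi$ between $\mathbf a$ and $v_2$ is uniform on $[0,\pi/2]$. For $u=\alpha_1v_1+\alpha_2v_2$, the value $G(u)$ is a fixed multiple of
$$\max\{|\alpha_2-\alpha_1|,\,-\beta\bar\alpha\}+\omega\beta\bar\alpha,\tag{14}$$
where $\bar\alpha=\alpha_1\sin^2\psi+\alpha_2\cos^2\psi$ and $\beta=\sqrt3/(\sin\psi\cos\psi)$.

Put $w=\omega\beta/(\lambda_2-\lambda_1)$. Then $w/(\kappa^{1/4}\Lambda^2)$ also has a limit law on $(0,\infty)$ that does not depend on $\kappa$. So for large $\kappa$ and $m$, with probability at least $0.99$,
$$\kappa^{1/4}\Lambda\le w\le\kappa^{1/4}\Lambda^3.$$
The sector $0<\alpha_1<\alpha_2$ has angle $\psi$, so it contains $-e$ with probability $1/8$. In that case it also contains $-He$.

We assume these two events, together with regularity and with $\lambda_1,\lambda_2$ as close to $\lambda$ as needed below. For large $m$, all of them hold with probability at least $1/9$.

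*A scalar description.* For a prox-center with $\alpha_1>0$, put
$$\zeta=\frac{\alpha_2-\alpha_1}{\alpha_1(\lambda_2-\lambda_1)},\qquad g=|\zeta|+w,\qquad d_k=\zeta p_k+\dot p_k,\qquad g_k=|d_k|+wp_k.$$
Applying a polynomial $p(H)$ changes $\alpha_2-\alpha_1$ to
$$\alpha_1(\lambda_2-\lambda_1)\Big[\zeta p(\lambda_2)+\frac{p(\lambda_2)-p(\lambda_1)}{\lambda_2-\lambda_1}\Big].$$
For fixed $\kappa$, take $m$ large and then $\rho$ small. By Lemma 2 and (14), the following hold for all $k,K\le\kappa$ and $\zeta\ge-\kappa$.

- If $p_k>0$, then $|\eta(x_k)/\eta(x_0)-g_k/g|\le1/\kappa$.
- If $p_k<0$ and $|\zeta|\le\kappa$, then $\eta(x_k)>\eta(x_0)$.
- If an epoch has length $K$ and $p_{K-1}>0$, then
$$\alpha_1^+=(1+O(1/\kappa))\,p_{K-1}\alpha_1,\qquad\zeta^+=d_{K-1}/p_{K-1}+O(1+g/\kappa).\tag{15}$$

Call an epoch *short* if $g\le\kappa/\Lambda$ and $K\le C\sqrt g$. In a short epoch, $p_k=1-o(1)$, and Lemma 4(i) gives $d_{K-1}=d_K+o(g)$. Hence $g^+\le\theta'g$ and $\alpha_1^+\ge\alpha_1/2$.

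*Case 1: $\zeta>0$ and $g\ge4w/\theta$.* Let $k^*$ be the first index with $d_k\le\theta g/4$. Since $X(5)<0$, Lemma 4 gives $1\le k^*\le5/\phi$. For $k<k^*$ we have
$$ck^2\le-\dot p_k<\zeta p_k\le g,$$
so $k^*\le C\sqrt g$. Up to $k^*$, the increments of $d_k$ are $O(\zeta\phi+\sqrt g)=o(g)$. Therefore $d_{k^*}>0$, $p_{k^*}>0$, and $g_{k^*}\le\theta g/2$.

It follows that $K\le k^*$. Then $d_{K-1}>\theta g/4$, and (15) gives $\alpha_1^+>0$ and $\zeta^+>0$. The epoch is short if $g\le\kappa/\Lambda$.

Moreover, $\dot q_K<0<q_K$, so the ratio $\alpha_2/\alpha_1>1$ is multiplied by $q_K(\lambda_2)/q_K(\lambda_1)<1$. Only finitely many such factors occur. Thus Case 1 cannot persist forever, and it is followed by Case 2.

*Case 2: $g<4w/\theta$.* By Lemma 4(ii), every window $k\phi\in[t,t+8]$ with $t\ge C$ and $k\le\kappa/\Lambda$ contains a sign change of $d_k$ near a positive maximum of $X$. At that index, $p_k>0$ and $g_k\le CkE(k\phi)$.

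Let $K'=\min\{K,\lfloor\kappa/\Lambda\rfloor\}$. The test failed throughout the last window before $K'$. So if $K'\phi\ge C$, then
$$g\le CK'E(K'\phi)\le C\kappa^{3/4}/\sqrt{K'}.\tag{16}$$
Since $g\ge\kappa^{1/4}\Lambda$, we conclude that $K=K'\le C\kappa/\Lambda^2$.

At the end of the epoch, $p_K>0$ and $|d_K|\le g$, so $|\dot p_K|\le2g$. If $K\phi\le5$, Lemma 4(i) shows that the epoch is short, and we remain in Case 2.

Otherwise Lemma 4(iii) gives $K>\kappa^{2/3}/\Lambda^3$, and we call the epoch *long*. Evaluate $X$ and $E$ at $K\phi$. By (16) and Lemma 4(ii), $X'=o(E)$. Then (13) gives
$$p_{K-1}\asymp p_K\asymp E,\qquad\varrho:=d_{K-1}-d_K\asymp KE\ge cg.$$
The test failed at $K-1$ and succeeded at $K$, so $g_{K-1}\ge g_K-2g/\kappa$. This means that
$$|d_{K-1}|\ge|d_{K-1}-\varrho|-o(\varrho),$$
which forces $d_{K-1}\ge\varrho/3$. Also $d_{K-1}\le\varrho+g\le C\varrho$. By (15),
$$0<\zeta^+\asymp K,\qquad g^+\le\kappa/\Lambda,\qquad\alpha_1^+\ge\alpha_1/\kappa.$$
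So the next epoch again falls under Case 1 or Case 2.

*Counting iterations.* After a finite initial phase, every epoch is short or long. Since $w\le g\le\kappa$, at most $C\Lambda$ short epochs occur in a row. From one long epoch to the next, $\alpha_1$ thus shrinks by a factor of at most $\kappa^C$, while more than $\kappa^{2/3}/\Lambda^3$ iterations are spent. Hence $\underline{\mathcal C}\ge c\kappa^{2/3}/\Lambda^4$, which gives the theorem for large $\kappa$. ∎

## 5 Other restart techniques

### 5.1 Scheduled restarts [5, 11, 16]

Restarting on a schedule goes back to Nemirovskii and Nesterov [11]. Fercoq and Qu [5] obtain linear convergence for every period. Roulet and d'Aspremont [16] show that a grid search over schedules costs only logarithmic factors. Our examples do not affect these methods. By Lemma 1(iv), the period $\lceil\sqrt\kappa\rceil$ has local cost $O(\sqrt\kappa)$ on all of them.

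### 5.2 Restarts on an optimality gap [1, 9, 10, 16]

If the optimal value is known, restarting on the objective error gives the accelerated rate under quadratic growth [10, 16]. Applegate, Hinder, Lu, and Lubin [1] restart primal-dual methods for linear programming on a normalized duality gap.

The closest work to ours is that of Liu, Lodi, and Shafiee [9], who restart proximal methods on the Fenchel duality gap. Their analysis of linear convergence bounds that gap by a constant multiple of the objective error. No such bound holds for a regular LASSO problem. Along the optimal face the objective error is quadratic in the distance to $x^*$, whereas the gap is linear by Lemma 2(iii). We know of no earlier published bound, upper or lower, with the dependence on $\kappa$ and $D$ found here.

### 5.3 Restarts on gradient information [2, 13, 15]

O'Donoghue and Candès [15] restart when the momentum points uphill. Bao, Chen, Li, and Sun [2] use Legendre and Bessel functions to construct non-quadratic objectives on which this test never fires. In our examples the objective is quadratic, and restarts occur at bounded intervals forever.

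Nesterov [13] monitors the norm of the gradient mapping, and this choice repairs NESTA-LASSO. Near the solution, on the optimal face, $\|x_k-\mathcal T(x_k)\|=\|p_k(H)u\|$. If this quantity replaces $\eta$ in the restart test, the proof of Theorem 1 applies with $G=\|\cdot\|$ and $D=2$. The cost is then $O(\sqrt\kappa)$ on every regular problem.

## 6 Conclusions

On regular LASSO problems with large $\kappa$ and $D$, restarting on the duality gap has worst-case asymptotic cost of order $\Phi(\kappa,D)$. The $O(\sqrt\kappa)$ guarantee for a fixed period therefore does not extend to the gap rule, even for almost all data. For NESTA-LASSO, a polynomial slowdown also occurs with constant probability in the Gaussian model of Section 4.

We have not optimized the constants in Theorem 2, and we do not know whether its full lower bound holds with arbitrarily small RIP constants. We also do not claim that the exponent $2/3$ in Theorem 3 is sharp.
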